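# Dimension Reduction Guarantees for Adaptive Streams with Unbounded Aspect Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

In continual representation learning, the embedding of a sample is often stored on arrival and never recomputed. Random projections preserve distances in this setting, but they fail when later samples depend on the stored embeddings. We give a deterministic algorithm that irrevocably embeds any $n$ adaptively chosen points of a Hilbert space and preserves all distances up to a factor $1\pm\varepsilon$. For fixed $\varepsilon$, its dimension is $(\log n)^{O(\log\log n)}$. The bound is independent of the ambient dimension and of the aspect ratio. The algorithm builds a recursive code that never changes on past samples. It then writes the fine scales of this code orthogonally to stored Jacobians of the coarse scales.

## 1 Introduction

Retrieval systems and continual learners compare new samples with embeddings computed long before. Recomputing these embeddings is costly, so new ones must remain compatible with them (Shen et al., 2020). The stream may also react to the system's past outputs.

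For a stream fixed in advance, a random projection to dimension $O(\varepsilon^{-2}\log n)$ suffices (Johnson and Lindenstrauss, 1984). An adaptive stream can instead find a vector in the kernel of the projection. Gram–Schmidt orthogonalisation is exact on every stream, but uses $n-1$ coordinates. We know of no published improvement on this dimension at distortion $1+\varepsilon$.

Newman and Rabinovich (2020) asked how distortion and dimension trade off against an adaptive adversary. They sought bounds independent of the *aspect ratio*, the ratio of the largest distance to the smallest. This requirement matters because a stream can zoom in at every step. A bound with even one logarithm of the aspect ratio is then no better than Gram–Schmidt.

We answer the Euclidean case of this question for every fixed distortion $1+\varepsilon$, up to a factor $O(\log\log n)$ in the exponent of $\log n$. The paper makes three contributions.

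1. We prove a deterministic online Johnson–Lindenstrauss theorem with no assumption on the points (Sec. 4, Thm. 1). It applies to arbitrary kernels (Cor. 1).
2. We construct a nearly isometric code that does not forget and has few active blocks at each scale (Sec. 5).
3. We compress this code without accumulating errors across scales, which removes all dependence on the aspect ratio (Sec. 6).

## 2 Related works

Offline, dimension of order $\varepsilon^{-2}\log n$ is necessary for fixed small $\varepsilon$ and large $n$ (Larsen and Nelson, 2017). It can be attained deterministically when all points are known (Engebretsen et al., 2002).

Linear sketches are vulnerable to adaptive inputs (Hardt and Woodruff, 2013). Known remedies answer distance queries through a randomised data structure (Cherapanamjeri and Nelson, 2020), or restrict both the inputs and the adversary's computation (Bogdanov et al., 2025). Terminal embeddings handle arbitrary new points, but preserve only their distances to a fixed set (Narayanan and Nelson, 2019).

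The closest tool is the outer extension theorem of Mahabadi et al. (2018). Applied to $k$ adaptive batches, it gives dimension $O(k\varepsilon^{-2}\log n)$ and distortion $(3+\varepsilon)^k$. We handle $n$ rounds at distortion $1+\varepsilon$. Online embeddings of general metrics are studied by Indyk et al. (2010), Newman and Rabinovich (2020), Bhore et al. (2024) and Licht et al. (2026).

Our proof uses several existing ideas:

- The dyadic organisation of time follows Bentley and Saxe (1980).
- Slow spirals appear in Mahabadi et al. (2018), and Whitney-type partitions of unity in Lee and Naor (2005).
- A tree search that may stop early, and that charges its cost to stopping, has counterparts in differential privacy (Kaplan et al., 2020; Cohen and Lyu, 2023).
- Adding fine scales normally to a coarse map goes back to Nash (1954); see also Tao (2021).
- Projecting away from stored Jacobians is the mechanism of Orthogonal Gradient Descent (Farajtabar et al., 2020), which Bennani et al. (2020) analysed under a constant Jacobian. We prove the near-constancy that we need in Lemma 5.

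## 3 Preliminaries

**Notation.** We write $\Delta F=F(x')-F(x)$, and a dot denotes a directional derivative. The symbols $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\odot$ denote the Euclidean or operator norm, the Frobenius norm and the entrywise product. The letter $C$ denotes absolute constants.

For a finite set $Z$, its *atoms* $A(Z)$ are the unit vectors $(z-z')/\|z-z'\|$, with $z\ne z'$ in $Z$. For a finite set $A$ of unit vectors,
$$\|\xi\|_A=\min\Big\{\sum_a|c_a|:\ \xi=\sum_{a\in A}c_aa\Big\}.$$

### 3.1 Online embeddings

At time $t\le n$, the algorithm receives $x_t$ and outputs $y_t\in\mathbb R^m$, which it cannot change. It knows $n$ and $\varepsilon$. A deterministic guarantee for every sequence covers all adaptive adversaries.

Repeated points reuse their outputs, so we assume that the points are distinct. By padding, translation and Gram–Schmidt, we also assume that $n=2^h$, $x_1=0$, and all points lie in $H=\mathbb R^n$. The *scale* of $x$ at time $t$ is
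$$\delta_t(x)=\min_{s\le t}\|x-x_s\|.$$

### 3.2 Parameters

Set $\kappa=c_0\sqrt\varepsilon$ and $\eta=\kappa^2/h$, where $c_0$ is a small absolute constant. A number is *moderate* if it is at most
$$\exp\big(O(\varepsilon^{-1/2}\log^2(h/\varepsilon))\big).$$
The final dimension $m$ will be moderate and larger than our other moderate parameters. If $m>n$, Gram–Schmidt already suffices. We therefore assume $m\le n$. Since $c_0$ is small, $n$ then exceeds any absolute constant required below.

### 3.3 The dyadic tree

Let $2^k$ be the largest power of two dividing $t\in[n]$. We call $t$ a node of level $k$, and put
$$I_t=(t-2^k,t],\qquad I_t^+=(t,t+2^k],\qquad \hat I_t=I_t\cup I_t^+ .$$
We use four elementary facts.

- Every dyadic interval in $[n]$ of length at least two equals $\hat I_t$ for a unique $t<n$.
- If $u\in I_t\setminus\{t\}$, then $\hat I_u\subseteq I_t$.
- Each time belongs to at most $h$ intervals $I_u^+$.
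- Each proper prefix of $I_t$ is a disjoint union of at most $h$ intervals $I_u$.

## 4 Guarantees - Johnson–Lindenstrauss for adaptive streams

**Theorem 1 (Online dimension reduction).** *For every $n\ge4$ and $\varepsilon\in(0,1/2]$, there is a deterministic online embedding of dimension*
$$m\le\exp\Big(C\varepsilon^{-1/2}\log^2\frac{\log n}{\varepsilon}\Big)$$
*such that, for every sequence $x_1,\dots,x_n$ in a Hilbert space and all $s,t$,*
$$(1-\varepsilon)\|x_s-x_t\|^2\le\|y_s-y_t\|^2\le(1+\varepsilon)\|x_s-x_t\|^2 .$$

The error is multiplicative at every scale. The theorem assumes no bound on the norms, the separation or the precision of the inputs.

**Corollary 1 (Frozen features for any kernel).** *For any positive semidefinite kernel $k$ and any adaptive stream $z_1,\dots,z_n$, one can output irrevocable features, with the dimension bound of Theorem 1, such that*
$$|\langle y_s,y_t\rangle-k(z_s,z_t)|\le\tfrac32\varepsilon\big(k(z_s,z_s)+k(z_t,z_t)\big).$$

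This follows by prepending the origin to the stream in the reproducing kernel Hilbert space, translating its output to zero, and using the polarisation identity.

**Remark 1.** Bhore et al. (2024, Thm. 1) embed every $n$-point metric deterministically and online into $\ell_2$, with distortion $O(\sqrt n\log n)$. Composing with Theorem 1 gives that distortion in dimension $(\log n)^{O(\log\log n)}$.

## 5 The code: Encoding without forgetting

This section maps the stream into a larger space, in a form that can be compressed online.

### 5.1 Splitting a vector

**Lemma 1 (Split).** *There is a moderate $\Lambda$ with the following property. For each $Z\subset H$ with $0\in Z$ and $|Z|\le n$, there is a $\Lambda$-Lipschitz map $\mathrm{Split}_Z(x,\rho)=(L,S,R)\in H^3$, defined for $\rho\ge0$, such that:*

*(a) $\mathrm{Split}_Z(z,0)=(z,0,0)$ for $z\in Z$, and $\mathrm{Split}_Z(0,\rho)=0$.*

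*(b) For fixed $\rho$,*
$$(1-\eta)\|\Delta x\|^2-2\kappa^2\|\Delta S\|^2\le\|\Delta(L,S,R)\|^2\le(1+\eta)\|\Delta x\|^2 .$$

*(c) For $\rho>0$, the map is smooth, with second derivatives bounded by $e^\Lambda/\rho$. Each $F\in\{L,S,R-x\}$ satisfies $\|D_xF\|_{\rm F}\le\Lambda$ and $\|D_xF\,\dot x\|_{A(Z)}\le\Lambda\|\dot x\|$.*

The part $L$ will go to earlier times and $R$ to later times. The main error is charged to $S$, which is never split again.

### 5.2 The recursion

Fix a smooth nondecreasing function $\Theta$, equal to $0$ on $(-\infty,0]$ and to $\pi/2$ on $[\ell,\infty)$, such that
$$\Theta'\le\kappa(\Theta+\eta),\qquad|\Theta''|\le C,\qquad \ell=O(\kappa^{-1}\log(1/\eta)).$$
One can convolve $\min\{\pi/2,\eta(e^{\kappa y}-1)_+\}$ with a smooth probability density supported on $[0,1]$.

Suppose that sets $Z_t$ and floors $\rho_1\ge\dots\ge\rho_n\ge0$ are given. Each dyadic interval $I$ receives a vector $X[I]$. Node $t$ has input $X_t=X[\hat I_t]$, with $X_n=x$, and performs three steps.

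1. Compute $(L_t,S_t,R_t)=\mathrm{Split}_{Z_t}(X_t,\rho_t)$.
2. Process $I_t^+$ with $X[I_t^+]=R_t$. At the root, just set $\Psi_{n+1}=R_n$.
3. Put
$$\sigma_t^2=\rho_t^2+\|S_t\|^2+\|\Psi_{>t}\|^2,\qquad\theta_t=\Theta\big(\log(\sigma_t/\|L_t\|)\big).$$
Set $T_t=\sin\theta_t\,L_t$, and process $I_t$ with $X[I_t]=\cos\theta_t\,L_t$.

A singleton keeps its vector. The *code* $\Psi$ consists of $\Psi_{n+1}$ and the blocks
$$\Psi_t=(S_t,T_t,X[\{t\}])\in H^3,\qquad t\le n.$$
The later blocks $\Psi_{>t}$ are already available in step 3. By convention, $\theta_t=0$ if $\sigma_t=0$, and $\theta_t=\pi/2$ if $L_t=0$ and $\sigma_t>0$. Step 3 stops vectors that are small compared with the later blocks.

Unless stated otherwise, the floors are $\rho_t=n^{-10}\delta_t(x)$.

To define $Z_t$, consider the *truncated run* on $x_s$, in which every node $t\ge s$ sets $(L_t,S_t,R_t)=(X_t,0,0)$ and $\theta_t=0$. This run uses only $Z_1,\dots,Z_{s-1}$. Let $Z_t$ consist of the inputs to node $t$ in the truncated runs on $x_1,\dots,x_t$. It contains zero and is known at time $t$.

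**Lemma 2 (No forgetting).** *The full and truncated runs on $x_s$ agree. In particular, $\Psi(x_s)$ is known at time $s$, and $S_t(x_s)=0$ and $\Psi_{>t}(x_s)=0$ for all $t\ge s$.*

### 5.3 Geometry of the code

With the floors fixed, $\Psi_{I_t}$ is a function of $X_t$ and $\Psi_{>t}$. It is smooth when $\rho_t>0$. A *variation at $t$* is an arbitrary choice of $\dot X_t$ and $\dot\Psi_{>t}$, together with the derivatives that they induce. It induces a variation at each $u\in I_t$. Variations always keep the floors and the distances $\|x-x_s\|$ fixed.

Let $\mathcal A_t$ contain the atoms of $Z_1,\dots,Z_t$, placed in each component of $H^3$. Then $|\mathcal A_t|\le3n^3$. A node $u$ is *live* if $u=n$ or $\theta_{\max\hat I_u}<\pi/2$.

**Lemma 3.** *There is a moderate $\Lambda_1\ge\Lambda$ such that:*

*(a) $\big|\|\Delta\Psi\|^2-\|\Delta x\|^2\big|\le C\kappa^2\|\Delta x\|^2$ for all $x,x'$.*

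*(b) For every variation at $t$ and every $u\in I_t\setminus\{t\}$,*
$$\|\dot\Psi_{I_t}\|\le2\|(\dot L_t,\dot S_t)\|+\|\dot\Psi_{>t}\|,\qquad \|\dot X_u\|\le2\|\dot\Psi_{\hat I_u}\|,$$
$$\|\dot\Psi_t\|_{\mathcal A_t}\le\Lambda_1\big(\|\dot X_t\|+\|\dot\Psi_{I_t}\|\big).$$

*(c) If $u$ is not live, then $\Psi_u=0$, and $\dot\Psi_u=0$ in every variation at a node $t$ with $u\in I_t\setminus\{t\}$. An interval $[a,b]$ with $\delta_b>0$ contains at most $\Lambda_1\log(n\delta_a/\delta_b)$ live nodes.*

## 6 The sketch: Removing the aspect ratio

Lemma 3 bounds the number of blocks per scale. The error bound for a plain random sketch would still grow with the number of scales. We therefore make fine blocks almost exactly orthogonal to the main directions in which coarse blocks can move.

### 6.1 The algorithm

For a sufficiently large absolute constant $C_1\ge20$, set
$$\Phi=e^\Lambda n^{C_1},\qquad K=\Lambda_1\log(n\Phi^3)+2,\qquad \tau=\frac{\kappa^2}{h^2K},$$
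$$\gamma=\tau^7,\qquad m=\lceil\tau^{-20}\rceil .$$
These parameters do not depend on the data, and $m$ is moderate.

We construct maps $f_t:H\to\mathbb R^m$ inductively, and write $f_I=\sum_{t\in I}f_t$. Each $f_t$ depends only on $\Psi_t$ and the distances to $x_1,\dots,x_t$. With these distances fixed, $f_{I_t}$ is a function of $(X_t,\|\Psi_{>t}\|)\in H\times\mathbb R$. Let $M_t(x)$ be its Jacobian. Let $B_t(x)$ be the Jacobian of $(L_t,S_t)$ with respect to $X_t$.

**Algorithm 1.** On receiving $x_t$:

1. **Encode.** Compute $\Psi(x_t)$ and $Z_t$.

2. **Store Jacobians.** For $u<t$, let $U_{u,t}$ be spanned by the right singular vectors of $B_u(x_t)$ with singular value at least $\tau/2$. Store
$$V_{u,t}=M_u(x_t)(U_{u,t}\times\mathbb R).$$
For $s\le t$, let $\Pi_{t,s}$ be the orthogonal projection onto the sum of the $V_{u,s}$ with $u<s$ and $t\in I_u^+$.

3. **Choose a matrix.** Choose a linear $G_t:H^3\to\mathbb R^m$ with $\|G_t\|\le n$ and
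$$|\langle G_ta,G_ta'\rangle-\langle a,a'\rangle|\le\gamma,\qquad|\langle G_ta,G_ua''\rangle|\le\gamma,\qquad\|\Pi G_ta\|\le\gamma. \tag{1}$$
Here $a,a'\in\mathcal A_t$, $u<t$ and $a''\in\mathcal A_u$. The operator $\Pi$ ranges over all $\Pi_{t,s}$ and the projections onto all stored spaces $V_{u,s}$.

4. **Project.** Define
$$f_t(x)=\sum_{s\le t}p_s(\mathrm{Id}-\Pi_{t,s})G_t\Psi_t,\qquad p_s\propto\exp\Big(-\frac{\|x-x_s\|}{n^{10}\mu}\Big),$$
where $\sum_sp_s=1$ and
$$\mu=\Big(\sum_{s\le t}\big(\|\Pi_{t,s}G_t\Psi_t\|^2+\gamma^2\|\Psi_t\|^2+\rho_t^2\big)^{h/2}\Big)^{1/h}.$$
Set $f_t=0$ if $\mu=0$.

5. **Output** $y_t=\sum_{u\le t}f_u(x_t)$.

The matrix in step 3 exists. Lemma 1(c) gives $\dim V_{u,s}\le C\Lambda^2/\tau^2$, so each $\Pi$ has rank at most $Ch\Lambda^2/\tau^2$. There are polynomially many constraints, all known before $G_t$ is chosen. By Gaussian concentration and a union bound, independent $N(0,1/m)$ entries satisfy them strictly with positive probability once $m\ge Ch\Lambda^2\tau^{-2}\gamma^{-2}$. Our $m$ meets this condition. To be deterministic, we take the first valid matrix in a fixed enumeration of the rational matrices.

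By Lemma 2, $y_t=f_{[n]}(x_t)$. It therefore suffices to analyse the single map $f_{[n]}$.

### 6.2 Orthogonality across scales

For a vector $\zeta$ in block $t$, put $[\zeta]^2=\|\zeta\|^2+\tau^4\|\zeta\|_{\mathcal A_t}^2$. Expanding (1) in atoms gives
$$\big|\|G_t\zeta\|^2-\|\zeta\|^2\big|\le\tau^3[\zeta]^2,\qquad|\langle G_t\zeta,G_u\zeta'\rangle|\le\tau^3[\zeta][\zeta'],\qquad\|\Pi G_t\zeta\|\le\tau^5[\zeta]. \tag{2}$$

**Lemma 4 (One block).** *Every variation satisfies $\|\dot f_t-G_t\dot\Psi_t\|\le\tau^3[\dot\Psi_t]$. For $t\ge2$, we can also write*
$$\dot f_t=g+\sum_s(\mathrm{Id}-\Pi_{t,s})g_s,\qquad\|g\|\le n^{-10}[\dot\Psi_t],\qquad\sum_s\|g_s\|\le n^3[\dot\Psi_t].$$
*The sums run over $s\le t$ with $\|x-x_s\|\le n^{13}\delta_{t-1}(x)$.*

**Lemma 5 (Stored Jacobians remain accurate).** *If $\delta_t(x)>0$ and $\|x-x'\|\le\delta_t(x)/\Phi$, then*
$$\|M_t(x)-M_t(x')\|+\|B_t(x)-B_t(x')\|\le n^{-20}.$$
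*Moreover, $\|M_t\|\le n^3$ and $\|B_t\|\le2$.*

The *energy* of a variation on an interval $I$ is defined by
$$E_I^2=\sum_{v\in I}\big([\dot\Psi_v]^2+n^{-2}\|\dot\Psi_{>v}\|^2\big).$$

**Lemma 6 (No accumulation).** *Consider two variations at $t$, based at points $x,x'$ outside the data. Mark the second by primes, and let $\hat I_u\subseteq I_t$.*

*(a) $\|\dot f_I\|\le2E_I$ for every dyadic $I\subseteq I_t$.*

*(b) $|\langle\dot f_{I_u},\dot f'_v\rangle|\le Ch\tau E_{\hat I_u}E'_{\hat I_u}$ for every $v\in I_u^+$.*

*(c) If $\|x-x'\|\le\delta_u(x)/\Phi^2$, then $|\langle\dot f_{I_u},\dot f'_{I_u^+}\rangle|\le CKh\tau E_{\hat I_u}E'_{\hat I_u}$.*

Part (c) is the central estimate. The entire interval $I_u^+$ costs as much as $O(K)$ blocks, however many scales it contains.

## 7 Conclusion

Adaptive streams admit irrevocable, nearly isometric embeddings in quasi-polylogarithmic dimension, whatever their aspect ratio. Our bound falls short of $(\log n)^{O_\varepsilon(1)}$ because the split uses $O_\varepsilon(\log\log n)$ stages, each costing a polylogarithmic factor. The algorithm also knows the horizon, stores the past and uses exact real arithmetic. We make no claim about its running time.

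## A Proofs overview

**Lemma 1.** We solve a sequence of regularised regressions. Each penalises the residual along the directions used by its predecessors. The resulting maps behave like nested orthogonal projections, and we rotate slowly through their increments (App. B.1–B.2).

**Lemmas 2 and 3.** Splitting errors are charged to emitted blocks. Rotation errors are summed by a Hardy-type inequality. The growth of $\sigma_t$ bounds the number of live nodes (App. B.3–B.4).

**Lemmas 4–6.** Blocks at comparable scales are few, so incoherence controls them. A much finer block is evaluated near an earlier data point, whose stored Jacobian it avoids (App. C.1–C.3).

**Theorem 1.** We integrate along the segment between two data points and sum the cross terms over the tree (App. D).

## B Missing proofs of Section 5 - The code

### B.1 Nonlinear nested projections

**Lemma 7.** *Let $Z$ be a nonempty set of at most $n$ points in a Euclidean space. Let $J\ge1$ and $0<\beta\le1/(8h)$. There are $\Lambda_0\le\beta^{-CJ}$ and continuous maps $P_1,\dots,P_J$, which fix $Z$ pointwise and are smooth outside $Z$, such that, with $r_j=x-P_j$:*

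*(i) $\langle\Delta P_j,\Delta r_j\rangle\ge-2\beta\|\Delta x\|^2$, and $|\langle\Delta P_i,\Delta r_j\rangle|\le2\beta\|\Delta x\|^2$ for $i<j$.*

*(ii) $\|\dot P_j\|_{A(Z)}\le\Lambda_0\|\dot x\|$ and $\|DP_j\|_{\rm F}\le\Lambda_0$.*

*(iii) $\|D^2P_j\|\le(n\Lambda_0)^{CJ}/\operatorname{dist}(x,Z)$.*

**Proof.** For a singleton, take constant maps. Otherwise put $q=4h$ and $\Gamma=q/\beta$. Dots below refer to unit directions at $x\notin Z$.

*The initial map.* Define
$$\delta=\Big(\sum_z\|x-z\|^{-q}\Big)^{-1/q},\qquad p_z=\Big(\frac{\delta}{\|x-z\|}\Big)^q,\qquad P_0=\sum_zp_zz .$$
The function $\delta$ is 1-Lipschitz and lies between half of $\operatorname{dist}(x,Z)$ and that distance. Moreover, $|\dot p_z|\le2qp_z/\delta$, and
$$\sum_zp_z\|x-z\|^2=\delta^2\sum_zp_z^{1-2/q}\le2\delta^2 .$$
In particular, $\|x-P_0\|\le2\delta$.

We maintain a fixed matrix $A$, whose columns list the atoms with repetitions, smooth weights $w(x)$, and a number $\Lambda_0$. Every map $P_i$ already constructed will satisfy
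$$\|w\|\le1,\qquad\|\dot w\|\le\Gamma/\delta,\qquad\dot P_i=A(w\odot g_i),\qquad\|g_i\|\le\Lambda_0, \tag{3}$$
with $g_i$ linear in $\dot x$. Since $\dot P_0=\sum_{z,z'}\dot p_zp_{z'}(z-z')$, this holds initially with $w_{zz'}=\sqrt{p_zp_{z'}}$ and $\Lambda_0=4q$.

*The next map.* Put $k=\Lambda_0/\beta$ and $\lambda=6\Gamma k/\beta$. Let $r$ minimise
$$\|x-P_0-r\|^2+k^2\|w\odot A^\top r\|^2+N^2,$$
where
$$N=\Big(\sum_{a\in A(Z)}\|v_a\|^q\Big)^{1/q},\qquad v_a=(\lambda\langle a,r\rangle,\ \beta\delta)\in\mathbb R^2 .$$
Set $P_j=x-r$. The objective is smooth and strongly convex in $r$, so $r$ is smooth in $x$. Comparison with $r=0$ gives
$$N\le3\delta,\qquad\|A^\top r\|_\infty\le3\delta/\lambda,\qquad\|r\|\le5\delta .$$
Thus $P_j$ extends continuously by the identity on $Z$.

Let $\nu_a=(\|v_a\|/N)^{q/2-1}$. Hölder's inequality gives $\|\nu\|^2\le n^{4/q}=2$. The stationarity equation is
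$$P_j=P_0+k^2A(w\odot w\odot A^\top r)+\lambda\sum_a\nu_a^2v_a^{(1)}a. \tag{4}$$

Put $b=(\nu_a\dot v_a)_a$ and $e=(\nu_av_a/N)_a$. Then $\|e\|=1$ and $\dot N=\langle e,b\rangle$. The derivative of $\nu_a^2v_a$ is $\nu_a(Qb)_a$, where
$$Q=\mathrm{Id}+(q-2)(\Pi-ee^\top)$$
and $\Pi$ projects block $a$ onto $v_a$. Since $\Pi e=e$, we have $\mathrm{Id}\preceq Q\preceq q\,\mathrm{Id}$. Differentiating (4) gives
$$\dot P_j=kA\big(w\odot(\xi+\xi_0)\big)+\lambda\sum_a\nu_a(Qb)^{(1)}_aa, \tag{5}$$
where $\xi=kw\odot A^\top\dot r$ and $\xi_0=g_0/k+2k\dot w\odot A^\top r$. Our choices ensure $\|\xi_0\|\le2\beta$.

Let $b_0=(\nu_a(0,\beta\dot\delta))_a$, so that $\|b_0\|^2\le2\beta^2$. Since $\dot P_j+\dot r$ is a unit vector,
$$\tfrac14\ge\langle\dot P_j,\dot r\rangle=\langle\xi+\xi_0,\xi\rangle+\langle Qb,b-b_0\rangle\ge\tfrac12\|\xi\|^2+\tfrac12\langle Qb,b\rangle-(q+2)\beta^2 .$$
Consequently,
$$\|\xi\|^2+\langle Qb,b\rangle\le1,\qquad\|\dot P_j-\dot r\|^2\le1+4\beta .$$
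Integrating the second bound along a segment proves the first part of (i).

*Orthogonality to earlier maps.* The derivative of $w\odot A^\top r$ has norm at most $1/k+3\Gamma/\lambda$. Let $x,x'\notin Z$, and let $x''\notin Z$ lie between them. Then
$$\|w(x'')-w(x)\|\le2\Gamma\|\Delta x\|/\delta(x).$$
This follows by integration if $\|\Delta x\|\le\delta(x)/2$, and from $\|w\|\le1$ otherwise. The same bound holds with $x'$ in place of $x$. Hence
$$\|w(x'')\odot A^\top\Delta r\|\le(1/k+15\Gamma/\lambda)\|\Delta x\|\le2\|\Delta x\|/k .$$
Integrating (3) over $x''$ gives $|\langle\Delta P_i,\Delta r\rangle|\le2\beta\|\Delta x\|^2$. Continuity covers endpoints in $Z$.

*Updating the weights.* Since $N\ge\|v_a\|\ge\beta\delta$ and $\|b\|\le1$,
$$\|\dot\nu\|\le\frac{q(1+\sqrt2)}{2\beta\delta}.$$
Append another copy of the atoms to $A$, and replace $w$ by $(w/\sqrt2,\nu/2)$. By (5), invariant (3) holds with the new constant $3\lambda\sqrt q\le\beta^{-6}\Lambda_0$. After $J$ steps, (ii) follows from $\|w\odot g\|_1\le\|g\|$ and $\|A\operatorname{diag}(w)\|_{\rm F}\le1$.

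*Second derivatives.* Translate and rescale so that $x=0$ and $\delta=1$. The first two derivatives of $\log p_z$ are at most $Cq^2$, and $p_z\|z\|\le1$. Thus $\delta$, $P_0$ and the initial weights have second derivatives at most $n^C$.

Differentiate (4) twice. The operator multiplying $D^2r$ is half the Hessian of the objective, so its inverse has norm at most one. The other terms are affine in the second derivatives of $w$, $P_0$ and $\delta$. Their coefficients are at most $(n\lambda)^C$, by the first-derivative bounds above and $\beta\le\|v_a\|\le N\le3$. The second derivatives of $\nu$ are bounded in the same way. Each stage therefore multiplies the bound by at most $(n\lambda)^C$, which proves (iii). ∎

### B.2 Proof of Lemma 1

Set $\vartheta_0=0$, $\vartheta_1=\eta$, and $\vartheta_{j+1}=\min\{\pi/2,(1+\kappa)\vartheta_j\}$ for $j\ge1$. Let $J/2$ be the first index at which $\pi/2$ is reached. For $j\le J/2$, define
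$$\omega_j=(\cos\vartheta_j,\sin\vartheta_j,0),\qquad\omega_{J-j}=(0,\sin\vartheta_j,\cos\vartheta_j).$$
If $\phi_j$ is the middle coordinate of $\omega_j$, then
$$\|\omega_j-\omega_{j-1}\|^2\le3\kappa^2\phi_{j-1}\phi_j+\eta^2. \tag{6}$$

Apply Lemma 7 to $Z\times\{0\}\subset H\times\mathbb R$, with $\beta=\eta/(32(J+1)^2)$. Its maps take values in $H$, by (ii). Put $Q_0=0$, $Q_{J+1}=x$, and $Q_j=P_j(x,\rho)-P_j(0,\rho)$ for $1\le j\le J$. Define
$$(L,S,R)=\sum_{j=0}^J\omega_j\otimes(Q_{j+1}-Q_j).$$
Part (a) is immediate. Part (c) and the Lipschitz bound follow by summation by parts, since the distance to $Z\times\{0\}$ is at least $\rho$. We can take $\Lambda$ moderate because $J=O(\kappa^{-1}\log(1/\eta))$.

For (b), normalise $\|\Delta x\|=1$ and put $d_j=\Delta(Q_{j+1}-Q_j)$. For $i<j$, expand
$$\langle d_i,d_j\rangle=\big\langle\Delta Q_{i+1}-\Delta Q_i,\ (\Delta x-\Delta Q_j)-(\Delta x-\Delta Q_{j+1})\big\rangle .$$
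By Lemma 7(i), this is at least $-8\beta$. It is also at most $8\beta$ unless $j=i+1$. Let $a_j=\max\{0,\langle d_{j-1},d_j\rangle\}$. For any symmetric coefficients $c_{ij}\in[0,1]$,
$$\Big|\sum_{i,j}c_{ij}\langle d_i,d_j\rangle-\sum_jc_{jj}\|d_j\|^2-2\sum_jc_{j-1,j}a_j\Big|\le\eta/4 .$$
The choices $c_{ij}=1$, $c_{ij}=\phi_i\phi_j$ and $c_{ij}=1-\langle\omega_i,\omega_j\rangle$ give, respectively,
$$\sum_ja_j\le1,\qquad2\sum_j\phi_{j-1}\phi_ja_j\le\|\Delta S\|^2+\eta/4,$$
$$\Big|1-\|\Delta(L,S,R)\|^2-\sum_j\|\omega_j-\omega_{j-1}\|^2a_j\Big|\le\eta/4 .$$
Together with (6), these prove (b). ∎

### B.3 Proof of Lemma 2

In the truncated run, $R_t=0$ for $t\ge s$. Since $t+1\in I_t^+$, every singleton after $s$ receives zero, and all blocks after $s$ vanish.

Now compare the two runs in execution order. At a node $t\ge s$, we have $X_t\in Z_t$ and $\rho_t=0$, so the split returns $(X_t,0,0)$. At its rotation, $\sigma_t=0$, so $\theta_t=0$. All other nodes follow the same rules in both runs. ∎

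### B.4 Proof of Lemma 3

We first fix the floors. They are positive whenever we differentiate.

**Step 1: Lower bounds.** The rotation preserves $\|L_u\|$, and
$$\|\dot T_u\|^2+\|\dot X[I_u]\|^2=\|\dot L_u\|^2+\|L_u\|^2\dot\theta_u^2. \tag{7}$$
Iterate Lemma 1(b), using $(1+2\kappa^2)(1-\eta)^{-h-1}\le2$. This gives
$$\|\dot X[I]\|^2\le2\|\dot\Psi_I\|^2,\qquad\|\dot L_u\|^2+\|L_u\|^2\dot\theta_u^2\le2\|\dot\Psi_{I_u}\|^2. \tag{8}$$
Comparing values with zero gives in the same way
$$\|X[I]\|^2\le2\|\Psi_I\|^2,\qquad\|L_u\|^2\le2\big(\|\Psi_{I_u}\|^2-\|S_u\|^2\big).$$
Thus, for $v<u$,
$$\sigma_v^2\ge\sigma_u^2+\|T_u\|^2,\qquad\text{and}\qquad\sigma_v^2\ge\sigma_u^2+\tfrac12\|L_u\|^2\ \text{ if their levels agree}. \tag{9}$$

**Step 2: A Hardy-type inequality.** Put $\alpha_u=(\theta_u+\eta)\|L_u\|$ and $\bar\sigma_u=\max\{\sigma_u,\|L_u\|\}$. We have $\alpha_u\le2\|T_u\|+\eta\|L_u\|$. Telescope the first inequality in (9) over all nodes with $\bar\sigma_u\le y$, and the second within each level. The earliest node of each sum contributes at most $y^2$. Since $\eta^2(h+1)\le1$,
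$$\sum_{u:\bar\sigma_u\le y}\alpha_u^2\le Cy^2. \tag{10}$$

Take a variation at $t$, and write $W^2=\|\dot\Psi_{I_t}\|^2+\|\dot\Psi_{>t}\|^2$. Group the nodes $u\in I_t$ according to $\sigma_u\in(2^{i-1},2^i]$. The coordinate sets of $(S_u,\Psi_{>u})$ are nested. Let $\zeta_i$ be the norm of the derivative on the coordinates that first appear in group $i$. Then $\sum_i\zeta_i^2\le W^2$, and every node in group $i$ satisfies
$$|\sigma_u\dot\sigma_u|\le\sum_{j\le i}2^j\zeta_j .$$
By (10) and Young's convolution inequality,
$$\sum_{u\in I_t:\ \|L_u\|\le\sigma_u}\alpha_u^2\Big(\frac{\dot\sigma_u}{\sigma_u}\Big)^2\le C\sum_i\Big(\sum_{j\le i}2^{j-i}\zeta_j\Big)^2\le CW^2. \tag{11}$$

**Step 3: Proof of (b).** If $\dot\theta_u\ne0$, then $e^{-\ell}\sigma_u\le\|L_u\|\le\sigma_u$, and
$$\|L_u\||\dot\theta_u|\le\kappa(\theta_u+\eta)\|\dot L_u\|+\kappa\alpha_u|\dot\sigma_u|/\sigma_u .$$
Also, $\sin\theta_u\|\dot L_u\|\le\|\dot T_u\|+\|L_u\||\dot\theta_u|$. Since $\kappa$ is small,
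$$\|L_u\||\dot\theta_u|\le C\kappa\big(\|\dot T_u\|+\eta\|\dot L_u\|+\alpha_u|\dot\sigma_u|/\sigma_u\big).$$
By (8) and (11), the squares of these terms sum to at most $C\kappa^2W^2$. Iterating (7) and the upper bound in Lemma 1(b), then rearranging, gives
$$\|\dot\Psi_{I_t}\|^2\le(1+C\kappa^2)\|(\dot L_t,\dot S_t)\|^2+C\kappa^2\|\dot\Psi_{>t}\|^2. \tag{12}$$
This and (8) prove the two Euclidean bounds in (b).

For the atomic bound, Lemma 1(c) controls $\dot S_t$ and $\dot L_t$, and gives $\|L_t\|_{A(Z_t)}\le\Lambda\|X_t\|$. When $\dot\theta_t\ne0$, Step 1 gives
$$\|X_t\|\le C(\|L_t\|+\sigma_t)\le Ce^\ell\|L_t\|.$$
By (8), both $\dot T_t$ and $\dot X[I_t]$ therefore have atomic norm at most $\Lambda\|\dot X_t\|+C\Lambda e^\ell\|\dot\Psi_{I_t}\|$. Finally,
$$X[\{t\}]=X[I_t]+\sum_{u:\max\hat I_u=t}(R_u-X_u).$$
There are at most $h$ summands. The derivative of each has atomic norm at most $2\Lambda\|\dot\Psi_{I_t}\|$. This completes (b).

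**Step 4: Proof of (a) with fixed floors.** Write $D=\|\Delta x\|$. Applying (12) at the root and integrating gives $\|\Delta\Psi\|^2\le(1+C\kappa^2)D^2$. Similarly, (8) gives $\sum_u\|\Delta L_u\|^2\le ChD^2$.

For the lower bound, a rotation changes the squared distance by $2\langle L_u,L'_u\rangle(1-\cos\Delta\theta_u)$. There is a loss only if $\langle L_u,L'_u\rangle<0$. On these nodes,
$$\sum(\alpha_u^2+\alpha_u'^2)\le C\sum\big(\|\Delta T_u\|^2+\eta^2\|\Delta L_u\|^2\big)\le CD^2. \tag{13}$$

By symmetry, consider such a node with $\theta>\theta'$, and drop its index. Then $\bar\sigma=\sigma$. Put
$$z=\frac{\theta+\eta}{\theta'+\eta},\qquad y=\frac{\sigma\alpha'}{\bar\sigma'\alpha}.$$
Replacing $\sigma'$ by $\bar\sigma'$ does not change $\theta'$. The function $\log(\Theta+\eta)$ is nondecreasing and $\kappa$-Lipschitz. Hence $\log z\le\kappa\log(yz)$, so $\log z\le2\kappa\log y$. The loss is at most
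$$\|L\|\|L'\|(\theta-\theta')^2=4\alpha\alpha'\sinh^2\big(\tfrac12\log z\big)\le16\kappa^2\alpha\alpha'\sqrt y .$$
Young's inequality gives
$$\alpha\alpha'\sqrt y\le\alpha^2+\alpha'^2(\sigma/\bar\sigma')^{2/3}.$$

We have $\sigma\le\bar\sigma'+2D$. By (13), the terms $\alpha^2$ and the nodes with $\bar\sigma'>D$ contribute at most $C\kappa^2D^2$. By (10), the remaining terms with $\bar\sigma'\in(2^{-i-1}D,2^{-i}D]$ contribute at most $C\kappa^22^{-4i/3}D^2$. The total loss is thus at most $C\kappa^2D^2$. Iterating Lemma 1(b) gives
$$(1+2\kappa^2)\|\Delta\Psi\|^2\ge(1-\eta)^{h+1}D^2-C\kappa^2D^2 .$$

**Step 5: Stability and moving floors.** Add an error of norm at most $\zeta$ to each linearised equation for $(L_u,S_u,R_u)$ and for $(X[I_u],T_u)$. The equations still have a unique solution, obtained in execution order. In Steps 1 and 3, the triangle inequality adds at most $Cn\zeta$ to each norm estimate for a single node or interval. It therefore adds at most $Cn^2\zeta$ to the square root of (12). In particular,
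$$\text{with zero inputs, every dotted vector has norm at most }n^3\zeta. \tag{14}$$

The split is $\Lambda$-Lipschitz, and the rotation is $C$-Lipschitz in $(L_u,\sigma_u)$. Moving the floors at unit speed in the maximum norm thus creates errors of size at most $n$. By (14), the code and all intermediate vectors are $n^4$-Lipschitz in the floors.

Our floors are $n^{-10}$-Lipschitz in $x$. Part (a) follows, with zero floors covered by continuity. All intermediate vectors are $C$-Lipschitz in $x$. With Lemma 2, we also obtain
$$\|\Psi_{>t}\|\le2\delta_t,\qquad n^{-10}\delta_t\le\sigma_t\le3\delta_t. \tag{15}$$

**Step 6: Proof of (c).** Put $u^*=\max\hat I_u$. If $\theta_{u^*}=\pi/2$, then $\dot\theta_{u^*}=0$. Thus $X[I_{u^*}]$ and its derivative vanish, as does everything computed inside that interval.

If $\theta_v<\pi/2$, then $\|L_v\|\ge e^{-\ell}\sigma_v$. By (9) and (15), each level contains at most $Ce^{2\ell}\log(n\delta_a/\delta_b)$ such nodes in $[a,b]$. Each equals $u^*$ for at most $h$ nodes $u$. At most $h$ further nodes satisfy $u\le b<u^*$. The claim follows after enlarging $\Lambda_1$ to at least $Ch^2e^{2\ell}$. ∎

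## C Missing proofs of Section 6 - The sketch

### C.1 Proof of Lemma 4

Write $z_s=\Pi_{t,s}G_t\Psi_t$ and $b_s=\|x-x_s\|/(n^{10}\mu)$. Since $\mu\ge\rho_t$, some $b_s$ is at most one. The entropy of $p$ is at most $\log n$, so
$$p_s\le e^{1-b_s},\qquad\bar b:=\sum_sp_sb_s\le1+\log n .$$
By (1) and $n^{1/h}=2$,
$$\|\dot z_s\|\le\gamma\|\dot\Psi_t\|_{\mathcal A_t},\qquad|\dot\mu|\le4\gamma\|\dot\Psi_t\|_{\mathcal A_t},\qquad\dot p_s=p_s(b_s-\bar b)\dot\mu/\mu .$$
Now $f_t=G_t\Psi_t-\sum_sp_sz_s$ and $\|z_s\|\le\mu$. Hence
$$\|\dot f_t-G_t\dot\Psi_t\|\le Ch\gamma\|\dot\Psi_t\|_{\mathcal A_t}\le\tau^3[\dot\Psi_t].$$

For the decomposition, take $g_s=p_sG_t\dot\Psi_t+\dot p_sG_t\Psi_t$. Since $\gamma\|\Psi_t\|\le\mu$,
$$\|g_s\|\le Cn\,p_s(1+b_s+\bar b)\tau^{-2}[\dot\Psi_t].$$
These norms sum to at most $n^3[\dot\Psi_t]$. The terms with $b_s\ge n$ are exponentially small in $n$, and we collect them in $g$. By (15), $\mu\le Cn\delta_{t-1}$. Every remaining index therefore satisfies $\|x-x_s\|\le n^{13}\delta_{t-1}$. ∎

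The same formulas, with $\|G_t\|\le n$, show that $f_t$ is $Chn$-Lipschitz in $(\Psi_t,\rho_t)$. It is also $2n^{-10}$-Lipschitz in the distances appearing in the $b_s$, for the maximum norm. Combining this with Step 5 gives, along a segment of length $D$,
$$\text{moving the floors and distances contributes at most }n^{-4}D\text{ to each }\Delta f_t\text{ and }\Delta\Psi_t. \tag{16}$$

### C.2 Proof of Lemma 5

The norm bounds follow from Lemma 1(b), Lemma 3(b) and the Lipschitz bound for $f_u$ above.

On the segment from $x$ to $x'$, every $u\in I_t$ has $\rho_u\ge\delta_t(x)/(2n^{10})$. The linear system defining $M_t$ has four kinds of coefficients.

- The derivative of the split has Lipschitz constant at most $e^\Lambda/\rho_u$.
- The rotation is linear outside the region $e^{-\ell}\sigma_u\le\|L_u\|\le\sigma_u$. Its derivative has Lipschitz constant at most $Ce^\ell/\rho_u$.
- The gradient of $\sigma_u$ has Lipschitz constant at most $1/\rho_u$.
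- The derivative of $f_u$ has Lipschitz constant at most $n^C/\rho_u$. Differentiate the formulas in App. C.1 once more. Each term under the sum defining $\mu$ has base at least $\rho_u^2$, and $p_s(1+b_s)^2\le C$.

The arguments of these maps move by at most $C\|x-x'\|$, by Step 5. Every coefficient therefore changes by at most $e^\Lambda n^C\|x-x'\|/\delta_t(x)$.

Subtract the two linear systems for the same unit input. The difference solves a system with zero inputs and errors of this size, with a possibly larger $C$. Apply (14), and sum the outputs. Taking $C_1$ sufficiently large proves the claim. ∎

### C.3 Proof of Lemma 6

We use induction on the interval length, simultaneously for all variations. For singletons, (a) follows from (2) and Lemma 4. Suppose that (a) holds for all intervals shorter than $\hat I_u$. Abbreviate $E=E_{\hat I_u}$ and $E'=E'_{\hat I_u}$.

**Approximation by stored spaces.** We first show that every $v\in I_u$ admits a decomposition $\dot f_{I_v}=\xi+\chi$ with
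$$\|\chi\|\le C\tau E,\qquad\operatorname{dist}(\xi,V_{v,s})\le n^{-10}E\quad\text{whenever }\|x-x_s\|\le\delta_v(x)/\Phi. \tag{17}$$
Such an index necessarily satisfies $s>v$. The same $\xi$ works for all these indices.

Write $\dot X_v=a+b$, where $a$ is the projection onto the right singular vectors of $B_v(x)$ with singular value at least $\tau$. Put $\chi=M_v(x)(b,0)$.

Consider the variation at $v$ with input $b$ and zero derivative of the later blocks. By Lemma 3(b), it satisfies
$$\|\dot\Psi_{I_v}\|\le2\tau\|b\|,\qquad\sum_{w\in I_v}\|\dot\Psi_w\|_{\mathcal A_w}^2\le Ch\Lambda_1^2\|b\|^2 .$$
Its energy on $I_v$ is therefore at most $C\tau\|b\|$. The induction hypothesis and $\|b\|\le2E$ give the bound on $\chi$.

The remainder is $\xi=M_v(x)(a,c)$, where $|c|\le\|\dot\Psi_{>v}\|\le nE$. We use the following form of the theorem of Davis and Kahan (1970). Let $N,N'$ be symmetric, and let $\lambda'<\lambda$. If $P$ projects onto the eigenvalues of $N$ that are at least $\lambda$, and $P'$ onto those of $N'$ below $\lambda'$, then
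$$\|P'P\|\le\|N-N'\|/(\lambda-\lambda').$$
Apply this to $B_v^\top B_v$ at $x$ and $x_s$, with thresholds $\tau^2$ and $\tau^2/4$. Lemma 5 gives $\operatorname{dist}(a,U_{v,s})\le Cn^{-20}\tau^{-2}E$. Its bounds on $M_v$ then prove (17).

**Proof of (b).** Fix $v\in I_u^+$. Choose $s\le u$ with $\|x-x_s\|=\delta_u(x)$. Divide $I_u$ into the prefix on which $\delta_w(x)\ge\Phi\delta_u(x)$ and the remaining suffix.

The prefix is a disjoint union of at most $h$ intervals $I_w$. For each, $\dot f_{I_w}$ has norm at most $2E$ and, by (17), lies within $C\tau E$ of $V_{w,s}$. This space was stored before $G_v$ was chosen. By (2) and Lemma 4,
$$|\langle\dot f_{I_w},\dot f'_v\rangle|\le C\tau EE'.$$
The suffix contains at most $K$ live nodes. Each contributes at most $C\tau^3EE'$, again by (2) and Lemma 4. Since $K\tau\le1$, part (b) follows.

**Proof of (c).** Call $v\in I_u^+$ *fine* if $\delta_{v-1}(x')<\delta_u(x')/\Phi^2$. By Lemma 3(c), at most $K$ other indices have $\dot f'_v\ne0$. By (b), they contribute at most $CKh\tau EE'$.

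Let $F$ be the sum of $\dot f'_v$ over the fine indices. The induction hypothesis on $I_u^+$ and on singletons gives $\|F\|\le CKE'$. Decompose $\dot f_{I_u}=\xi+\chi$ by (17). Then $\|\xi\|\le CE$ and
$$|\langle\chi,F\rangle|\le CK\tau EE'.$$

For a fine $v$, every index $s$ in the decomposition of Lemma 4 satisfies
$$\|x-x_s\|\le\|x-x'\|+n^{13}\delta_{v-1}(x')\le\delta_u(x)/\Phi .$$
Thus $V_{u,s}$ lies in the range of $\Pi_{v,s}$, and (17) gives $\|(\mathrm{Id}-\Pi_{v,s})\xi\|\le n^{-10}E$. By Lemma 4,
$$|\langle\xi,\dot f'_v\rangle|\le Cn^{-7}EE'.$$
There are at most $n$ fine indices, so (c) follows.

**Proof of (a).** For $I=\hat I_u$, expand
$$\|\dot f_I\|^2=\sum_{v\in I}\|\dot f_v\|^2+2\sum_{w:\hat I_w\subseteq I}\langle\dot f_{I_w},\dot f_{I_w^+}\rangle. \tag{18}$$
Squared energies are additive, so $\sum_wE_{\hat I_w}^2\le hE_I^2$. Apply (c) with the two variations equal. Then
$$\|\dot f_I\|^2\le(1+C\tau^3+CKh^2\tau)E_I^2\le(1+C\kappa^2)E_I^2\le4E_I^2 .$$
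This completes the induction. ∎

## D Missing proof of Section 4 - Theorem 1

Fix two data points $x_a,x_b$ at distance $D$. At each point of their segment outside the data, take the variation at the root given by $\dot x=x_b-x_a$ and $\dot\Psi_{n+1}=\dot R_n$. Lemma 3(b) gives $E_{[n]}\le CD$.

Parametrise the segment by $[0,1]$. Let $\bar f_t$, $\bar\Psi_t$ and $\bar E_I$ be the integrals of $\dot f_t$, $\dot\Psi_t$ and $E_I$. By (16),
$$\|\Delta f_t-\bar f_t\|\le n^{-4}D,\qquad\|\Delta\Psi_t-\bar\Psi_t\|\le n^{-4}D. \tag{19}$$
The block $\Psi_{n+1}$ vanishes at both endpoints. Lemma 3(a), Lemma 4 and (2) therefore give
$$\Big|\sum_{t\le n}\|\bar f_t\|^2-D^2\Big|\le C\kappa^2D^2. \tag{20}$$

It remains to bound the cross term at each node $u<n$.

**Case 1 - $D\le\delta_u(x_a)/(2\Phi^2)$.** Any two points of the segment satisfy the distance condition in Lemma 6(c). Integrating twice gives
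$$|\langle\bar f_{I_u},\bar f_{I_u^+}\rangle|\le CKh\tau\bar E_{\hat I_u}^2 .$$

**Case 2 - $D>\delta_u(x_a)/(2\Phi^2)$.** Both endpoints have $\delta_u\le3\Phi^2D$. At either endpoint, $f_v=0$ if $v$ is not live, and $\|f_v\|\le2n\delta_{v-1}$ by (15). At most $K$ live indices $v\in I_u^+$ have $\delta_{v-1}>\delta_u/\Phi^3$.

By (19), all but $2K$ indices in $I_u^+$ therefore satisfy $\|\bar f_v\|\le Cn^{-4}D$. Integrate Lemma 6(b) for the exceptional indices, and use Lemma 6(a) for the others. This gives
$$|\langle\bar f_{I_u},\bar f_{I_u^+}\rangle|\le CKh\tau\bar E_{\hat I_u}^2+Cn^{-3}D^2 .$$

Jensen's inequality gives $\sum_u\bar E_{\hat I_u}^2\le ChD^2$. The cross terms thus sum to at most
$$C(Kh^2\tau+n^{-2})D^2\le C\kappa^2D^2 .$$
Expand $\|\bar f_{[n]}\|^2$ as in (18). By (19) and (20),
$$\big|\|y_b-y_a\|^2-D^2\big|\le C\kappa^2D^2 .$$
Since $\kappa^2=c_0^2\varepsilon$, a sufficiently small $c_0$ proves Theorem 1. ∎
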